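# Anytime Training Beyond Quadratics: Optimal Rates for Weight Averaging with Signed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with power-law data, a horizon-free learning rate $1/t^\gamma$ with weight averaging attains the minimax rate. We determine how far this prescription extends to smooth non-quadratic losses, in Gaussian generalized linear models with capacity exponent $a>1$ and source exponent $1<b<2a$. Under cross-entropy it loses a power of the sample size $N$ whenever $a<b<2a-1$. We repair it within the same run by letting the averaging weights change sign. An explicit combination of $m+1$ tail averages has excess risk $\tilde O(N^{-\rho_m})$, where

$$\rho_m=\frac{b-1}{\max\{b,\ a+\frac{b-1}{2(m+1)}\}}.$$

This holds under a regularity condition that logistic regression satisfies at every signal strength. Conversely, for every $m$ we construct a link, arbitrarily close to the sigmoid, on which no nonincreasing schedule with a small enough limit and no $O(1/N)$ weights with at most $m$ sign changes do better for all targets. For these rules and $a<b<2a$, the minimax exponent therefore requires exactly $\lceil\frac{b-1}{2(b-a)}\rceil-1$ sign changes in the worst case over regular links and targets.

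## 1 Introduction

A cosine schedule has to know when training will stop. Meterez et al. (2026) propose a fixed schedule whose iterates are averaged whenever a model is needed. Their guarantee is for Gaussian linear regression: for $a<b\le 2a$, the step size $\eta/t^{1-a/b}$ with tail averaging gives the minimax rate $N^{-(1-1/b)}$ up to logarithms. They then test the method on language models trained with cross-entropy, keeping several running averages of each run.

On a quadratic loss, the noise of SGD does not move the mean iterate. On other losses it shifts the mean by a term of order $\eta_t$, which a positive average preserves. The schedule above decays slowly when $b$ is close to $a$, so this shift can exceed the whole statistical error.

A decaying run, however, passes through many learning rates. Averages over different windows contain different amounts of the shift, and a signed combination can cancel it. We ask how much this can achieve and how many sign changes it needs.

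**Contributions.** We keep the Gaussian power-law data of Meterez et al. and replace the square loss by the loss of a smooth link.

- Theorem 1 shows that $m+1$ tail averages of one run cancel the shift through order $\eta_t^m$, in infinite dimension, for regular links. For logistic regression and large enough $m$, this recovers the minimax rate without logarithms throughout $a<b<2a$.
- Theorem 2 gives a matching lower bound for every $m$, on a perturbed sigmoid link. It covers every nonincreasing schedule with a small enough limit and all $O(1/N)$ weights with at most $m$ sign changes.
- Proposition 1 shows that the original prescription fails on the sigmoid itself when $a<b<2a-1$, even after the logits are optimally rescaled.

## 2 Related Work

**Nonparametric least squares.** Dieuleveut and Bach (2016) obtained optimal rates for averaged SGD with horizon-free polynomial step sizes. Zhang et al. (2024) and Meterez et al. (2026) analyze tail averaging under power laws. Li et al. (2026a) and Bordelon and Mori (2026) optimize schedules for a known horizon. These analyses use the square loss.

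**Step-size bias and extrapolation.** The shift of order $\eta$ is well known in finite dimension. Dieuleveut, Durmus and Bach (2020) expand it for constant steps and cancel its leading term by Richardson–Romberg extrapolation across two runs; see also Sheshukova et al. (2024). Huo, Chen and Xie (2022) extrapolate to higher orders in linear stochastic approximation, and Li et al. (2026b) use three step sizes for SGD. Lauand and Meyn (2024) identify an $\eta_N^2$ error floor for averaging with slowly decaying steps. Bach (2020) studies extrapolation along deterministic trajectories.

We take the idea of extrapolation from this literature, and the use of Poisson equations to expand errors from Talay and Tubaro (1990). The exponent $\rho_0$ is what the known floor would suggest. To our knowledge, two things are new: extrapolation to every order within one run and without a spectral gap, and a matching lower bound for every number of sign changes.

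**Averaging in practice.** Hägele et al. (2024) and Chen et al. (2026) report that averaging does not fully replace learning-rate decay in language models. Shen and Li (2026) give minimax limits for convex averages on quadratics.

| Loss | Averaging | Exponent | Regime | Reference |
|---|---|---|---|---|
| Square | tail, constant step | $(b-1)/a$ | $1<b\le a$ | Zhang et al. |
| Square | tail, $\gamma=1-a/b$ | $1-1/b$ | $a<b\le 2a$ | Meterez et al. |
| Cross-entropy | tail, $\gamma=1-a/b$ | exactly $2(1-a/b)$ | $a<b<2a-1$ | Proposition 1 |
| Regular links, worst case | $m$ sign changes | exactly $\rho_m$ | $1<b<2a$ | Corollary 1 |

*Table 1: Excess-risk exponents of horizon-free SGD, up to logarithms.*

## 3 Theoretical Analysis

**Setup and notation.** A *link* is a smooth function $g:\mathbb R\to(0,1)$ with $0<g'\le1$ and all derivatives bounded. The samples are i.i.d., with

$$x_t\sim\mathcal N(0,H),\qquad y_t\mid x_t\sim\mathrm{Bernoulli}\big(g(\langle w^\star,x_t\rangle)\big).$$

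The loss is $\Gamma(\langle w,x\rangle)-y\langle w,x\rangle$, where $\Gamma'=g$. For the sigmoid $\varsigma(v)=1/(1+e^{-v})$, this is cross-entropy. We write $\mathcal E(w)$ for the excess population loss. SGD starts at $w_0=0$ and runs

$$w_t=w_{t-1}-\eta_t\big(g(\langle w_{t-1},x_t\rangle)-y_t\big)x_t,\qquad 0<\eta_t\le1.$$

The eigenvalues of $H$ satisfy $1\ge\lambda_1\ge\lambda_2\ge\cdots$, and

$$\lambda_k\asymp k^{-a},\qquad \lambda_k(w_k^\star)^2\asymp k^{-b},\qquad a>1,\quad 1<b<2a. \tag{1}$$

Put $s=(b-1)/a\in(0,2)$ and $R=\|w^\star\|_H$. Constants in $\lesssim$ may depend on the problem and on fixed parameters, but not on $N$, $t$ or $k$. Only $\tilde O$ hides powers of $\log N$.

Let $\varphi(r)=\mathbb E\,g'(rZ)$, where $Z\sim\mathcal N(0,1)$. We call $g$ *regular at $R$* if, for some $\kappa\in(0,1)$,

$$R\left|\frac{\varphi(R)}{\varphi(r)}-1\right|\le\kappa\,|r-R|\qquad\text{for all }r\ge0. \tag{2}$$

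Any link whose derivative is even and nonincreasing on $[0,\infty)$ is regular at every $R$ (Lemma 1). This includes the logistic and probit links.

An *averaging rule* outputs $\hat w_N=\sum_{t=1}^Nc_{N,t}w_t$, with deterministic weights that sum to one. It is *$W$-bounded* if $|c_{N,t}|\le W/N$. We count its sign changes along $t$, ignoring zeros. Tail averages are bounded rules with no sign change. So are the exponential moving averages of Meterez et al., started at $w_1$.

### 3.1 Main results

Let $\bar w_n$ be the mean of $w_t$ over $n/2<t\le n$. For $m\ge0$, define

$$\hat w_N^{(m)}=\sum_{i=0}^m\alpha_i\,\bar w_{\lfloor N/2^i\rfloor},\qquad\text{where}\qquad\sum_{i=0}^m\alpha_iX^i=\prod_{j=1}^m\frac{X-2^{j\gamma}}{1-2^{j\gamma}}. \tag{3}$$

This is a bounded rule with $m$ sign changes. For example,

$$\hat w_N^{(1)}=\frac{2^\gamma\bar w_N-\bar w_{\lfloor N/2\rfloor}}{2^\gamma-1}.$$

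Updating the output only at powers of two preserves the rates below and needs $m+2$ stored vectors besides the iterate.

**Theorem 1.** *Assume (1) and (2). Let $\eta_t=\eta/t^\gamma$, with $0<\eta\le1$ and $0<\gamma<1/2$. For every fixed $m\ge0$,*

$$\mathbb E\,\mathcal E(\hat w_N^{(m)})\lesssim N^{-(1-\gamma)s}+N^{(1-\gamma)/a-1}+\tilde O\big(N^{-2(m+1)\gamma}\big).$$

*For $m=0$, the last term has no logarithm.*

The first two terms are the bias and variance of the quadratic model. The third is the remaining cost of the nonlinearity. The next theorem shows that, in the worst case, it cannot be avoided by choosing another monotone schedule or other bounded weights.

**Theorem 2.** *For every $m\ge0$, there are links $g$ arbitrarily close to $\varsigma$ in $C^2$, each regular at some radii $R_1,\dots,R_{m+1}$, with the following property.*

*Fix $W$, and fix $H$ and $w^\circ$ satisfying (1) with $\|w^\circ\|_H=1$. Then there is $\bar\eta>0$ such that every nonincreasing schedule with $\lim_t\eta_t<\bar\eta$, combined with any $W$-bounded rule having at most $m$ sign changes, satisfies*

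$$\limsup_{N\to\infty}\ N^{\rho_m}\max_{1\le j\le m+1}\ \mathbb E_{w^\star=R_jw^\circ}\,\mathcal E(\hat w_N)>0.$$

The schedule and the rule may depend on $g$, $H$ and $w^\circ$. They lack only the norm of the target.

**Corollary 1.** *Assume (1). Among nonincreasing schedules tending to zero and bounded rules with at most $m$ sign changes, the best exponent that can be guaranteed for all regular links and targets is $\rho_m$. Rule (3) attains it with*

$$\gamma=\max\{1-a/b,\ \gamma_m\},\qquad \gamma_m=\frac{s}{s+2(m+1)}.$$

*For $a<b<2a$, we have $\rho_m=1-1/b$ exactly when $m+1\ge\frac{b-1}{2(b-a)}$. If this inequality is strict, the risk is $O(N^{-(1-1/b)})$. For $b\le a$, the exponents $\rho_m$ increase to $(b-1)/a$ without reaching it.*

**Cross-entropy.** The need for a correction does not depend on perturbing the link.

**Proposition 1.** *Assume (1), with $g=\varsigma$ and $a<b<2a-1$. Let $\eta_t=\eta/t^{\gamma}$, with $\gamma=1-a/b$. Then*

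$$\mathbb E\,\mathcal E(\bar w_N)\ \asymp\ \mathbb E\inf_{\omega\in\mathbb R}\mathcal E(\omega\bar w_N)\ \asymp\ N^{-2(1-a/b)}.$$

For $a=2$ and $b=5/2$, the original prescription thus has rate $N^{-2/5}$. One sign change, applied to the same trajectory, gives $N^{-3/5}$.

**Cosine and WSD.** The rate $N^{-(1-1/b)}$ is a lower bound on each individual instance, by a standard testing argument.

**Proposition 2.** *Assume (1). For every link, every deterministic schedule and every averaging rule, even if both depend on $N$, we have $\mathbb E\,\mathcal E(\hat w_N)\gtrsim N^{-(1-1/b)}$.*

Hence, for regular links with $a<b<2a$ and $m+1>\frac{b-1}{2(b-a)}$, one run stays within a constant factor of the envelope of all horizon-tuned schedules. That envelope includes cosine and warmup-stable-decay (WSD).

**Constant learning rate.** A constant schedule offers nothing to extrapolate from. For the link of Theorem 2 and the target $R_1w^\circ$, Lemma 6 shows that a small constant step leaves nonvanishing risk under every $W$-bounded rule, whatever its signs.

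## 4 Discussion and Limitations

### 4.1 Limitations

**Lower bound.** Theorem 2 concerns a perturbed sigmoid and holds along a subsequence of horizons. We do not prove that the sigmoid itself requires every order of extrapolation. Non-monotone schedules, unbounded weights and data-dependent rules are not covered.

**Scope.** Our moment bounds use Gaussian features, and we do not treat $b\ge2a$. The coefficients in (3) grow quickly when $m$ increases or $\gamma$ decreases, so high orders may need very long runs. We report no experiments and make no claim about AdamW or language models.

### 4.2 Conclusion

For the Gaussian models studied here, the quadratic model gives the right horizon-free schedule when $a<b<2a$, but it does not always give the right averaging weights. In the worst case over regular links, positive bounded weights attain the minimax exponent only for $b\ge2a-1$. Each additional sign change extends this range, and the number required diverges as $b$ decreases to $a$.

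## Appendix A: Proofs of Section 3

**Setup.** Work in the eigenbasis of $H$. Write $x=H^{1/2}z$, $u=H^{1/2}w$ and $\delta=u-u^\star$. Here $z$ has independent standard normal coordinates, and $\langle u,z\rangle$ is a convergent Gaussian series for $u\in\ell^2$. We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

Let $\ell(u)$ be the population loss and $\varphi_\star=\varphi(R)$. Gaussian integration by parts gives

$$\nabla\ell(u)=\varphi(|u|)\,u-\varphi_\star u^\star,\qquad \frac1{1+r}\lesssim\varphi(r)\le1.$$

The update is

$$u_t=u_{t-1}-\eta_tH\xi_t,\qquad \xi_t=\big(g(\langle u_{t-1},z_t\rangle)-y_t\big)z_t=\nabla\ell(u_{t-1})+\zeta_t.$$

The $\zeta_t$ are martingale differences, and the scalar multiplying $z_t$ lies in $[-1,1]$. Let $\xi_t^\star$ be the same sample gradient evaluated at $u^\star$.

Put $A=\nabla^2\ell(u^\star)$ and $F(\delta)=\nabla\ell(u^\star+\delta)-A\delta$. All derivatives of $\ell$ of order at least two are uniformly bounded multilinear forms, so $|F(\delta)|\lesssim|\delta|^2$. For some $\mu>0$,

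$$\mu I\preceq A\preceq I,\qquad \mathrm{Cov}(\xi_t\mid\text{past})\succeq\mathrm{Cov}(\xi_t^\star)\succeq\mu I.$$

Local strong convexity and global convexity give $\min\{|\delta|^2,|\delta|\}\lesssim\mathcal E\le|\delta|^2/2$. The lower bound is equivalent to a convex function of $|\delta|$. Thus Jensen's inequality gives, for any random $\delta$,

$$\mathbb E\,\mathcal E\gtrsim\min\{(\mathbb E|\delta|)^2,\mathbb E|\delta|\},\qquad (\mathbb E|\delta|)^2\ge\sum_k(\mathbb E|\delta_k|)^2. \tag{4}$$

Comparison with integrals gives, for $x\ge0$ and $i=0,1,2$,

$$\sum_k\lambda_k^i(u_k^\star)^2e^{-x\lambda_k}\lesssim(1+x)^{-i-s},\qquad\sum_k\lambda_k^2e^{-x\lambda_k}\lesssim(1+x)^{-2+1/a}. \tag{5}$$

Finally, let

$$T_t=\sum_{r\le t}\eta_r,\qquad Q_t=\sum_{r\le t}\eta_r^2,\qquad\theta_t=Q_t/T_t,\qquad\theta_0=0.$$

### A.1 Helper lemmas

**Lemma 1.** *If $g'$ is even and nonincreasing on $[0,\infty)$, then (2) holds for every $R>0$.*

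*Proof.* The function $\varphi$ is nonincreasing. The function $h(r)=r\varphi(r)=\mathbb E[Zg(rZ)]$ is bounded and has $h'>0$. Hence

$$0\le\frac{R(\varphi_\star/\varphi(r)-1)}{r-R}=1-\frac{h(r)-h(R)}{\varphi(r)(r-R)}.$$

The last fraction is positive and continuous, including at $r=R$. It tends to $1-h(R)/h(\infty)>0$ as $r\to\infty$, so its infimum is positive. ∎

**Lemma 2 (moments).** *Assume (1) and (2). For every nonincreasing schedule and every $p\ge2$, with constants independent of the schedule,*

$$\|\delta_t\|_p^2\lesssim(1+T_t)^{-s}+\theta_t,\qquad\|\delta_{t,k}\|_p^2\lesssim(u_k^\star)^2+\lambda_k\theta_t.$$

*Proof.* Define

$$\varphi_t=\varphi(|u_{t-1}|),\quad\nu_t=\eta_t\varphi_t,\quad\tau_t=\sum_{r\le t}\nu_r,\quad\Pi_{r,t}=\prod_{i=r+1}^t(I-\nu_iH).$$

Unrolling the update gives $\delta_t=-\Pi_{0,t}u^\star+D_t+n_t$, where

$$D_t=\sum_{r\le t}\Big(\frac{\varphi_\star}{\varphi_r}-1\Big)\nu_rH\Pi_{r,t}u^\star,\qquad n_t=-\sum_{r\le t}\eta_r\Pi_{r,t}H\zeta_r.$$

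Fix a finite horizon. Let $K_p<\infty$ be the maximum of $\|1+|\delta_t|\|_p$ up to that horizon, and put

$$\Psi_{r,t}=\frac{1+T_t-T_r}{1+\tau_t-\tau_r}\ge1.$$

By the harmonic–arithmetic mean inequality, $\Psi_{r,t}$ is at most the $\eta_i$-weighted mean of $1/\varphi_i$ over $r<i\le t$. Thus $\|\Psi_{r,t}\|_p\lesssim K_p$. For every fixed $\omega>0$, the $k$th diagonal entry of $\Pi_{r,t}$ satisfies

$$\Pi_{r,t}^{(k)}\le e^{-\lambda_k(\tau_t-\tau_r)}\lesssim\Psi_{r,t}^{\omega}\big(1+\lambda_k(1+T_t-T_r)\big)^{-\omega}. \tag{6}$$

*Noise term.* Split $\{1,\dots,t\}$ into the intervals

$$B_i=\{r:2^i\le1+T_t-T_r<2^{i+1}\}.$$

The schedule is nonincreasing, so $\sum_{r\in B_i}\eta_r^2\le2^{i+1}\theta_t$. Also, $\Pi_{r,t}^{(k)}$ is nondecreasing in $r$. Summation by parts therefore bounds the contribution of $B_i$ to $|n_{t,k}|$ by $2\lambda_k\Pi^{(k)}_{\max B_i,t}$ times the largest absolute partial sum of $\eta_r\zeta_{r,k}$ on $B_i$.

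By the Burkholder–Davis–Gundy inequality, every moment norm of this maximum is $O(\sqrt{2^i\theta_t})$. Hölder's inequality and (6) with $\omega=2/3$ give

$$\|n_{t,k}\|_{5p/4}\lesssim K_p^{2/3}\lambda_k\sqrt{\theta_t}\sum_{i\ge0}\frac{2^{i/2}}{(1+2^i\lambda_k)^{2/3}}\lesssim K_p^{2/3}\sqrt{\lambda_k\theta_t}. \tag{7}$$

Since $\sum_k\lambda_k<\infty$, we also have $\|n_t\|_{5p/4}\lesssim K_p^{2/3}\sqrt{\theta_t}$.

*Feedback term.* For $i<t$, put $q(t,i)=\langle u^\star,H\Pi_{i+1,t}u^\star\rangle/R^2$. Telescoping and (5) give

$$\sum_{i<t}q(t,i)\nu_{i+1}\le1,\qquad\sum_{t>i}\nu_{t+1}q(t,i)\le1,\qquad q(t,i)\lesssim(1+\tau_t-\tau_i)^{-1-s}.$$

In each coordinate, the weights $\nu_r\lambda_k\Pi^{(k)}_{r,t}$ sum to at most one. Jensen's inequality and (2) then give

$$|D_t|^2\le\kappa^2\sum_{i<t}q(t,i)\nu_{i+1}|\delta_i|^2.$$

Using $(x+y)^2\le x^2/\kappa+y^2/(1-\kappa)$, we obtain

$$|\delta_t|^2\le\kappa\sum_{i<t}q(t,i)\nu_{i+1}|\delta_i|^2+C\big((1+\tau_t)^{-s}+|n_t|^2\big).$$

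We iterate this inequality, using the single-big-jump argument of renewal theory. In a chain of $l$ kernels from $t$ down to $i$, one of the $l$ gaps in $\tau$ is at least $(\tau_t-\tau_i)/l$. Bound that kernel pointwise. Sum the kernels on its two sides using the two unit bounds above.

The $l$-fold kernel is therefore $O(l^{2+s}(1+\tau_t-\tau_i)^{-1-s})$. Summing against $\kappa^l$ yields the pathwise bound

$$|\delta_t|^2\lesssim(1+\tau_t)^{-s}+|n_t|^2+\sum_{i<t}\nu_{i+1}(1+\tau_t-\tau_i)^{-1-s}|n_i|^2. \tag{8}$$

Here the convolution of the kernel with $(1+\tau_i)^{-s}$ was bounded by splitting at $\tau_i=\tau_t/2$.

*Closing the bound.* Take $p\ge5(1+s)$. The weights in (8) have bounded sum. Jensen's inequality, Hölder's inequality with exponents $5$ and $5/4$, and (7) give

$$\mathbb E|\delta_t|^p\lesssim1+\mathbb E|n_t|^p+\sum_{i<t}\frac{\eta_{i+1}\,\mathbb E[\Psi_{i,t}^{1+s}|n_i|^p]}{(1+T_t-T_i)^{1+s}}\lesssim K_p^{1+s+2p/3}.$$

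The exponent is at most $13p/15$. Hence $K_p\lesssim1$, uniformly in the horizon, and all moments of $\Psi_{r,t}$ are bounded.

Apply Hölder's inequality to (8) again and split the sum at $T_i=T_t/2$. On the later part, $\theta_i\le2\theta_t$. The earlier part is $O((1+T_t)^{-s})$. This proves the first claim.

Finally, (6) with $\omega=2$ gives $\|D_{t,k}\|_p\lesssim|u_k^\star|$. Together with (7), this proves the second claim. ∎

**Lemma 3 (sign changes).** *Let $x_1\ge\dots\ge x_N\ge1$. If $\sum_tc_t=1$ and $(c_t)$ has at most $m$ sign changes, then*

$$L:=\max_{1\le j\le m+1}\Big|\sum_tc_tx_t^j\Big|\ge2^{-m-1}.$$

*Proof.* This is a quantitative form of Descartes' rule of signs. Let $p(x)=\prod_i(1-x/x_{t_i})$, where $t_i$ runs over the indices at which a new sign begins. All nonzero products $c_tp(x_t)$ have the same sign. The absolute coefficients of $p$ sum to at most $2^m$. Therefore

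$$\Big|\sum_tc_tp(x_t)\Big|\le\Big|\sum_tc_tx_tp(x_t)\Big|\le2^mL.$$

Since $p(0)=1$, the left side is at least $1-2^mL$. ∎

### A.2 Proof of Theorem 1

Let $c_t$ be the weights of (3), and write $[X]=\sum_tc_tX_t$. The weights are $O(1/N)$ and constant on $m+1$ intervals, on which $t\asymp N$. Put

$$T=T_N\asymp N\eta_N,\qquad\Delta=T^{-s}+\frac{T^{1/a}}N,\qquad\sigma^2=\eta_N+T^{-s},\qquad J=(I+TH)^{-1}.$$

Since $\gamma<1/2$, we have $\theta_t\asymp\eta_t$. For $t\asymp N$, Lemma 2 and $s<2$ give

$$\|\delta_t\|_p\lesssim\sigma,\qquad\|J\delta_t\|_p^2\lesssim\Delta,\qquad\|J^{1/2}\delta_t\|_p^2\lesssim\Delta+\frac{\log T}T. \tag{9}$$

Summation by parts gives, for any process $X_t$ and fixed $j\ge0$,

$$\big\|[\eta_{t+1}^{j-1}(X_t-X_{t+1})]\big\|_2\lesssim\frac{\eta_N^j}{T}\max_{t\asymp N}\|X_t\|_2. \tag{10}$$

**Linear part.** Since $I-J=TJH$, the update implies

$$(I-J)[A\delta+F(\delta)]=T\Big[\frac{J\delta_t-J\delta_{t+1}}{\eta_{t+1}}\Big]-(I-J)[\zeta_{t+1}].$$

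By (9) and (10), the first term on the right is $O(\sqrt\Delta)$ in $L^2$. The second is a martingale sum with second moment $O(N^{-1}\mathrm{Tr}(I-J)^2)=O(T^{1/a}/N)$.

The operator $B=J+(I-J)A=I-(I-J)(I-A)$ has $\|B^{-1}\|\le1/\mu$. Adding $J[\delta]$ to both sides gives

$$[\delta]=-B^{-1}(I-J)[F(\delta)]+O_{L^2}(\sqrt\Delta). \tag{11}$$

For $m=0$, the bound $\|[F(\delta)]\|_2\lesssim\sigma^2$ finishes the proof. For larger $m$, we expand the nonlinear part.

**Lemma 4 (expansion).** *For every integer $D\ge3$, there are deterministic vectors $v_{j,N}$ of norm $\tilde O(1)$ such that, in $L^2$,*

$$[F(\delta)]=\sum_{1\le j<D/2}[\eta_{t+1}^j]\,v_{j,N}+\tilde O(\sigma^D)+o(\sqrt\Delta).$$

*Proof.* A *monomial of type $(j,l)$* is a process $\eta_{t+1}^jP(\delta_t,\dots,\delta_t)$. Here $P$ is a deterministic symmetric $l$-linear map into $\ell^2$, independent of $t$, with norm $\tilde O(1)$. Its *order* is $d=2j+l$, and its $L^2$ norm is $\tilde O(\sigma^d)$.

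Taylor's theorem writes $F(\delta_t)$ as a finite sum of monomials of order at least two, plus $O_{L^2}(\sigma^D)$. We prove the following reduction.

*Claim.* If $l\ge1$ and $d\ge2$, the average of a monomial equals a finite sum of averages of monomials, up to $\tilde O(\sigma^D)+o(\sqrt\Delta)$. Each new monomial has larger order or has type $(j+1,l-2)$.

We apply the claim repeatedly and discard monomials of order at least $D$. The process terminates and leaves only types $(j,0)$, which proves the lemma.

To prove the claim, let $M=A^{1/2}HA^{1/2}$, whose eigenvalues are comparable to $\lambda_k$. Let

$$S_x=e^{-xHA}=A^{-1/2}e^{-xM}A^{1/2}.$$

Then $S_xH=A^{-1/2}Me^{-xM}A^{-1/2}$, so

$$\|S_x\|\lesssim1,\qquad\|S_xH\|\lesssim(1+x)^{-1},\qquad\|S_xH\|_{\rm HS}\lesssim(1+x)^{-1+1/(2a)}. \tag{12}$$

Moreover, since $A^{-1}\succeq I$,

$$\frac1T\int_0^\infty e^{-x/T}|S_x\delta|^2dx\lesssim\langle\delta,(A^{-1}+2TH)^{-1}\delta\rangle\le|J^{1/2}\delta|^2. \tag{13}$$

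Define the damped Poisson solution

$$G(v_1,\dots,v_l)=\int_0^\infty e^{-x/T}P(S_xv_1,\dots,S_xv_l)\,dx.$$

Superscripts below denote repeated arguments. Integration by parts gives

$$l\,G(HA\delta,\delta^{l-1})=P(\delta^l)-G(\delta^l)/T.$$

Expand $G(\delta_{t+1}^l)$ using $\delta_{t+1}=\delta_t-\eta_{t+1}H\xi_{t+1}$. This gives the exact identity

$$\begin{aligned}P(\delta_t^l)={}&\frac{G(\delta_t^l)}T+\frac{G(\delta_t^l)-G(\delta_{t+1}^l)}{\eta_{t+1}}-l\,G(H\zeta_{t+1},\delta_t^{l-1})\\&-l\,G(HF(\delta_t),\delta_t^{l-1})+\sum_{i=2}^l\binom li(-1)^i\eta_{t+1}^{i-1}G\big((H\xi_{t+1})^i,\delta_t^{l-i}\big).\end{aligned} \tag{14}$$

Multiply by $\eta_{t+1}^j$ and average. We treat the terms in order.

*First two terms.* By (13), $|G(\delta^l)|/T\le\tilde O(1)|\delta|^{l-1}|J^{1/2}\delta|$. By (9), (10) and $d\ge2$, their squared $L^2$ norms are $\tilde O(\sigma^2(\Delta+1/T))$. This is $o(\Delta)$, because $\sigma$ is polynomially small and

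$$\sigma^2/T\lesssim N^{-1}+T^{-1-s}\lesssim T^{-1/a}\Delta.$$

*Third term.* We have $|S_xH\xi|\le|S_xHz|$. Every moment norm of the right side is $O(\|S_xH\|_{\rm HS})$. By (12), each martingale increment has $L^2$ norm $\tilde O(\sigma^{d-1}T^{1/(2a)})$. Their average is $\tilde O(\sigma\sqrt{T^{1/a}/N})=o(\sqrt\Delta)$.

*Fourth term.* By (12), the map $(v_1,\dots,v_l)\mapsto G(Hv_1,v_2,\dots,v_l)$ has norm $\tilde O(1)$. Taylor expansion of $F$ produces monomials of order greater than $d$, with remainder $\tilde O(\sigma^D)$.

*Last sum.* For $i\ge2$, the integral $\int_0^\infty\|S_xH\|_{\rm HS}^i\,dx$ is finite because $a>1$. Replacing a summand by its conditional mean therefore costs a martingale average of size $\tilde O(\eta_N/\sqrt N)=o(\sqrt\Delta)$.

Up to a constant, that conditional mean is $\eta_{t+1}^{j+i-1}$ times

$$\mathbb E_{z,y}\Big[\big(g(\langle u^\star,z\rangle+\langle\delta_t,z\rangle)-y\big)^i\,G\big((Hz)^i,\delta_t^{l-i}\big)\Big].$$

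Expand the scalar factor in $\langle\delta_t,z\rangle$ to degree $D$. Its derivatives are uniformly bounded. By Hölder's inequality, the term of degree $r$ is a monomial of type $(j+i-1,\,l-i+r)$, and the remainder is $\tilde O(\sigma^D)$. The order of this monomial is $d+i-2+r$, which exceeds $d$ unless $i=2$ and $r=0$. In that case its type is $(j+1,l-2)$. ∎

**Cancellation.** On window $i$, the mean of $\eta_{t+1}^j$ is $C_j(N/2^i)^{-j\gamma}+O(1/N)$, with $C_j$ independent of $i$. By (3), $\sum_i\alpha_i2^{ij\gamma}=0$ for $1\le j\le m$. Hence $[\eta_{t+1}^j]=O(1/N)$ for these $j$.

Lemma 4 with $D=2m+2$ and (11) now give

$$\|[\delta]\|_2^2\lesssim\Delta+\tilde O(\sigma^{4m+4})\lesssim\Delta+\tilde O(\eta_N^{2m+2}).$$

This proves Theorem 1. ∎

### A.3 Proof of Proposition 1

Take $m=0$. The assumption $b<2a-1$ gives $\Delta=o(\eta_N^2)$ and $\sigma^2\asymp\eta_N$. Theorem 1 gives the upper bound.

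For the lower bound, use Lemma 4 with $D=3$. The coefficient $v_{1,N}$ comes from the last term of (14), with $P=\frac12\nabla^3\ell(u^\star)$. For the sigmoid, $\mathrm{Cov}(\xi^\star)=A$. Thus $v_{1,N}$ is $P$ contracted with

$$\int_0^\infty e^{-x/T}S_xHAHS_x^\top dx=A^{-1/2}M^2(2M+I/T)^{-1}A^{-1/2}.$$

This operator tends to $H/2$ in trace norm. Also, $B^{-1}(I-J)\to A^{-1}$ strongly. By (11),

$$\frac{[\delta]}{[\eta_{t+1}]}\ \longrightarrow\ v:=-\tfrac14A^{-1}\,\nabla\mathrm{Tr}(H\nabla^2\ell)(u^\star)\qquad\text{in }L^2.$$

With $r=|u|$, we have $\nabla^2\ell(u)=\varphi(r)I+\varphi'(r)uu^\top/r$. The component of $v$ orthogonal to $u^\star$ is therefore

$$v^\perp=-\frac{\varphi'(R)}{2R\varphi(R)}(Hu^\star)^\perp.$$

It is nonzero, because $\varphi'(R)<0$ and, by (1), $u^\star$ is not an eigenvector of $H$.

The distance from $u^\star$ to the line through $[u]$ is $R|[\delta]^\perp|/|[u]|$. With probability tending to one, this is at least a constant times $\eta_N$. The lower bound on $\mathcal E$ finishes the proof. ∎

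### A.4 Proof of Proposition 2

The function $g$ takes values in $(0,1)$ and has bounded second derivative, so $\sqrt g$ and $\sqrt{1-g}$ are Lipschitz. Flipping the sign of $u_k^\star$ therefore changes the law of one sample by $O((u_k^\star)^2)$ in squared Hellinger distance.

For $k\ge CN^{1/b}$, the two laws of $N$ samples have total variation distance at most $1/2$. By Le Cam's two-point inequality, the two values of $\mathbb E|\hat\delta_k|$ sum to at least $|u_k^\star|$. These values are equal, because SGD and averaging commute with the sign flip. Thus $\mathbb E|\hat\delta_k|\ge|u_k^\star|/2$. Summing the squares over these $k$ and using (4) proves the claim. ∎

### A.5 Proof of Theorem 2

We construct a link whose mean shift at radius $R_j$ begins at order $\eta^j$. Lemma 3 will show that $m$ sign changes cannot cancel all $m+1$ of these shifts.

**The link.** Let $\gamma^{(r)}$ denote the density of $\mathcal N(0,r^2)$. Consider the constant function $1$, together with

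$$\partial_r^i\gamma^{(r)}\big|_{r=j},\qquad1\le j\le m+1,\quad1\le i\le2j.$$

Each of these derivatives is a polynomial of degree $2i$ times $e^{-v^2/(2j^2)}$. The functions are analytic and linearly independent. Integration against them therefore gives linearly independent functionals on $C_c^\infty(-1,1)$. Fix a dual family in that space.

For small $\varepsilon$, take $\chi$ in the span of this family with $\int\chi=0$, and define

$$g(v)=\varsigma(v)+\int_{-\infty}^v\chi(v'/\varepsilon)\,dv',\qquad R_j=\varepsilon j.$$

Then $\varphi(\varepsilon r)=\mathbb E\,\varsigma'(\varepsilon rZ)+\mathbb E\,\chi(rZ)$. At $r=1,\dots,m+1$, every positive-order derivative of the first term is $O(\varepsilon^2)$. We can therefore choose $\chi$ with coefficients $O(\varepsilon^2)$ so that

$$\varphi^{(i)}(R_j)=0\quad(1\le i<2j),\qquad\varphi^{(2j)}(R_j)\ne0. \tag{15}$$

For small $\varepsilon$, the function $g$ is a link and $\|g-\varsigma\|_{C^2}=O(\varepsilon)$. Uniformly in $\varepsilon$, we have $g'\ge\varsigma'/2$ and $|g''(v)|\lesssim e^{-|v|}$. Hence $\varphi(r)\gtrsim(1+r)^{-1}$ and $|\varphi'(r)|\lesssim(1+r)^{-2}$, so $1/\varphi$ is uniformly Lipschitz. Condition (2) therefore holds at $R_j$ with $\kappa=O(\varepsilon)$.

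Fix such a small $\varepsilon$, and let $u^\circ=H^{1/2}w^\circ$. For the target $u^\star=R_ju^\circ$, (15) gives $A=\varphi_\star I$ and $F(\delta)=(\varphi(|u|)-\varphi_\star)u$. Since $|u|-R_j=\langle u^\circ,\delta\rangle+O(|\delta|^2)$, the first coordinate of $F$ satisfies

$$F_1(\delta)=f_j\langle u^\circ,\delta\rangle^{2j}+O(|\delta|^{2j+1}),\qquad f_j\ne0. \tag{16}$$

The next lemma shows that the total step size must be large.

**Lemma 5.** *Assume (1) and (2). For every nonincreasing schedule and every $W$-bounded rule, $\mathbb E|\hat\delta_N|\gtrsim(1+T_N)^{-s/2}$.*

*Proof.* Let $C_r=\sum_{t\ge r}c_{N,t}$. Then

$$\hat\delta_{N,k}=-u_k^\star-Y_k-\lambda_k\sum_rC_r\eta_r\nabla_k\ell(u_{r-1}),\qquad Y_k=\lambda_k\sum_rC_r\eta_r\zeta_{r,k}.$$

We have $|C_r|\le W$, and $C_r\ge1/2$ for $r\le1+N/(2W)$. By monotonicity, these indices carry a constant fraction of $Q_N$. Thus $\|Y_k\|_2\asymp\|Y_k\|_4\asymp\lambda_k\sqrt{Q_N}$, and interpolation gives $\mathbb E|Y_k|\gtrsim\lambda_k\sqrt{Q_N}$. Since $Y_k$ is centered,

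$$\mathbb E|u_k^\star+Y_k|\ge\max\{|u_k^\star|,\tfrac12\mathbb E|Y_k|\}\gtrsim|u_k^\star|+\lambda_k\sqrt{Q_N}.$$

For the remaining term, use $|\nabla_k\ell(u)|\le|\delta_k|+|u_k^\star|$, Lemma 2 and $\theta_{r-1}\le2Q_N/T_r$. Its $L^1$ norm is at most a constant times

$$\lambda_kT_N|u_k^\star|+\sqrt{\lambda_kT_N}\,\lambda_k\sqrt{Q_N}.$$

So $\mathbb E|\hat\delta_{N,k}|\gtrsim|u_k^\star|$ whenever $\lambda_k(1+T_N)$ is below a small constant. Sum the squares over these $k$ and apply (4). ∎

From now on, $\gamma=\gamma_m$. Since $s<2$, we have $(m+2)\gamma<1$.

**Lemma 6.** *For the link above and the target $R_jw^\circ$, let $e_t=\mathbb E\delta_{t,1}$. There is $\beta_j\ne0$ with the following property. Suppose that the schedule is nonincreasing and that*

$$\eta_N\ge N^{-\gamma},\qquad\eta_t\le\eta_N(N/t)^\gamma\quad(t\le N). \tag{17}$$

*Then, as $\eta_N\to0$, uniformly over such schedules and such $N$,*

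$$\frac1N\sum_{t=1}^N|e_t-\beta_j\eta_t^j|=o(\eta_N^j).$$

*Proof.* Put $T=N\eta_N$. By (17), $T\ge\eta_N^{-2(m+1)/s}$. Thus $T\to\infty$, $T^{-s}\le\eta_N^2$ and $T^{-1}\log T=o(\eta_N^{m+1})$.

The mean obeys the scalar recursion

$$e_t=(1-\lambda_1\varphi_\star\eta_t)e_{t-1}-\lambda_1\eta_t\,\mathbb EF_1(\delta_{t-1}). \tag{18}$$

Unroll it, apply (16) and Lemma 2, and split the sum at $T_t/2$. This gives

$$|e_t|\lesssim(1+T_t)^{-sj}+\theta_t^j.$$

Next, $T_t\ge t\eta_N$. By Jensen's inequality and (17),

$$\theta_t^j\le\frac1{T_t}\sum_{r\le t}\eta_r^{j+1}\lesssim\eta_N^j(N/t)^{(j+1)\gamma}.$$

*Early times.* Fix $\omega\in(0,1)$. By these bounds, the indices $t\le\omega N$ contribute at most $C\omega^{1-(j+1)\gamma}\eta_N^j+o(\eta_N^j)$ to the average. It suffices to show that the other indices contribute $o(\eta_N^j)$, and then let $\omega\to0$.

For $\omega N/2\le t\le N$, with constants now depending on $\omega$,

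$$\eta_t\asymp\eta_N,\qquad\|\delta_t\|_p\lesssim\sqrt{\eta_N},\qquad|e_t|\lesssim\eta_N^j.$$

*Times after a drop.* Let $n=\lceil N/\sqrt T\rceil$. Call $t>\omega N$ *good* if $\eta_{t-2n}-\eta_t\le T^{-1/4}\eta_N$. These differences are nonnegative and sum to $O(n\eta_N)$. Hence only $O(nT^{1/4})=o(N)$ indices are not good, and they contribute $o(\eta_N^j)$.

*Good times.* Fix a good $t$ and an index $r\in[t-n,t]$. Put $t_0=t-2n$ and $\Phi_{i,r}=\prod_{l=i+1}^r(I-\eta_l\varphi_\star H)$. Then

$$\langle u^\circ,\delta_r\rangle=\langle\Phi_{t_0,r}u^\circ,\delta_{t_0}\rangle-\sum_{i=t_0+1}^r\eta_i\big\langle H\Phi_{i,r}u^\circ,\ F(\delta_{i-1})+\zeta_i\big\rangle.$$

The first term is $o(\sqrt{\eta_N})$ in every $L^p$, because $T_r-T_{t_0}\ge\sqrt T$. By (5),

$$|H\Phi_{i,r}u^\circ|\lesssim(1+T_r-T_i)^{-1-s/2}.$$

The terms containing $F$ therefore sum to $O(\eta_N)$. The differences $\zeta_i-\xi_i^\star$ are martingale increments satisfying $\|\langle v,\zeta_i-\xi_i^\star\rangle\|_p\lesssim|v|\sqrt{\eta_N}$. Replacing $\zeta_i$ by $\xi_i^\star$ thus also costs $O(\eta_N)$. Hence, in every $L^p$,

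$$\langle u^\circ,\delta_r\rangle=X+o(\sqrt{\eta_N}),\qquad X=-\sum_{i=t_0+1}^r\eta_i\langle H\Phi_{i,r}u^\circ,\xi_i^\star\rangle.$$

The summands of $X$ are independent and centered. Since $t$ is good, $\eta_i=(1+o(1))\eta_t$ throughout the sum. Dominated convergence of Riemann sums gives $\mathrm{Var}\,X=(V+o(1))\eta_t$, where

$$V=\int_0^\infty\mathrm{Var}\,\langle He^{-x\varphi_\star H}u^\circ,\xi^\star\rangle\,dx\in(0,\infty).$$

The cumulant of $X$ of order $l\ge3$ is $O(\eta_N^{l-1})$. Therefore

$$\mathbb EX^{2j}=\big((2j-1)!!\,V^j+o(1)\big)\eta_t^j.$$

By (16), $\mathbb EF_1(\delta_r)=(f_j(2j-1)!!\,V^j+o(1))\eta_t^j$ uniformly over $r\in[t-n,t]$. Unroll (18) over this interval. The initial value is damped by $e^{-\lambda_1\varphi_\star\sqrt T}$, so

$$e_t=(\beta_j+o(1))\eta_t^j,\qquad\beta_j=-f_j(2j-1)!!\,V^j/\varphi_\star\ne0.\qquad∎$$

**Completing the proof.** If $\rho_m=1-1/b$, Proposition 2 proves the theorem. Otherwise,

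$$\rho_m=(1-\gamma)s=2(m+1)\gamma.$$

Suppose that the risk is $o(N^{-\rho_m})$ for all $m+1$ targets. By (4), $\mathbb E|\hat\delta_N|=o(N^{-\rho_m/2})$ for each of them.

Lemma 5 then gives $T_N/N^{1-\gamma}\to\infty$, so $t^\gamma\eta_t$ is unbounded. At infinitely many $N$, this sequence reaches a new maximum that is larger than one. Each such $N$ satisfies (17).

Choose $\bar\eta$ so that, whenever $\eta_N<\bar\eta$, the average in Lemma 6 is at most $2^{-m-2}|\beta_j|\eta_N^j/W$ for every $j\le m+1$. At each large record time $N$, apply Lemma 3 with $x_t=\eta_t/\eta_N$. It gives some $j\le m+1$ with

$$\Big|\sum_tc_{N,t}\eta_t^j\Big|\ge2^{-m-1}\eta_N^j.$$

For the target $R_jw^\circ$, it follows that

$$\mathbb E|\hat\delta_N|\ge\Big|\sum_tc_{N,t}e_t\Big|\ge2^{-m-2}|\beta_j|\eta_N^j\gtrsim N^{-(m+1)\gamma}=N^{-\rho_m/2}.$$

This is a contradiction. ∎

### A.6 Proof of Corollary 1

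In Theorem 1, the second term is at most the first when $\gamma\ge1-a/b$. The third is at most the first, up to logarithms, when $\gamma\ge\gamma_m$. Both thresholds are below $1/2$, and $\gamma_m>0$. Their maximum gives the exponent $(1-\gamma)s=\rho_m$. Theorem 2 shows that no larger exponent can be guaranteed.

Finally, $1-a/b\ge\gamma_m$ is equivalent to $2(m+1)(b-a)\ge b-1$. When this inequality is strict, the third term is polynomially smaller than the first, so the logarithms disappear. The statement for $b\le a$ follows from the formula for $\rho_m$. ∎
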